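# Dominated quadratures and epi-convergent discretizations of stochastic programs that are convex in the data

Claude

*Autonomous unpublished manuscript*

**Summary.** Pennanen and Koivu proved that weakly convergent quadratures give epi-convergent discretizations of a stochastic program under a uniform lower bound, continuity conditions and a tightness-like condition. We determine exactly for which quadratures these conditions can be dropped for all integrands that are lower semicontinuous in the decision and convex in the random data. For a distribution on $\mathbb R^d$ with a density and a finite mean, and for positive weights, the criterion is weak convergence together with a uniform bound on nonnegative convex functions, which we call domination. Domination can be tested on half-spaces for log-concave distributions and on corner boxes for the uniform distribution on the cube. Gauss–Hermite rules fail the test, as do the Sobol and Halton sequences for $d\ge2$. However, every weakly convergent sequence of quadratures for such a distribution becomes dominated when nodes of vanishing total weight, chosen independently of the integrand, are deleted. For nonconvex integrands, domination allows the constant bounds in the theorem of Pennanen and Koivu to be replaced by integrable convex functions.

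*Mathematics Subject Classification:* 90C15, 49M25, 65D32

## 1 Introduction

Consider metric spaces $X$ and $\Xi$, a Borel probability measure $P$ on $\Xi$, and an extended real-valued function $f$ on $X\times\Xi$ that is measurable in its second argument. They define the stochastic program

$$(SP)\qquad \underset{x\in X}{\text{minimize}}\quad E^Pf(x):=\int_\Xi f(x,\xi)\,P(d\xi),$$

whose objective is set to $+\infty$ when $f(x,\cdot)$ is not integrable. By a *quadrature* we mean a finitely supported probability measure $P^\nu=\sum_i p_i^\nu\delta_{\xi_i^\nu}$. Substituting it for $P$ gives

$$(SP^\nu)\qquad \underset{x\in X}{\text{minimize}}\quad E^{P^\nu}f(x)=\sum_i p_i^\nu f(x,\xi_i^\nu).$$

Constraints are expressed by infinite values of $f$, so the two problems may have different feasible sets.

Pennanen and Koivu [16, Theorem 9] showed that $E^{P^\nu}f$ epi-converges to $E^Pf$ if $P^\nu$ converges weakly to $P$ and three conditions hold:

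1. locally in $x$, the integrand is bounded from below on all of $\Xi$;
2. for each $x$, it agrees almost surely with its lower closure;
3. each feasible $x$ is the limit of points $x^\nu$ such that $f(x^\nu,\cdot)$ converges continuously to $f(x,\cdot)$ almost everywhere and is uniformly integrable with respect to the measures $P^\nu$.

Feinberg, Kasyanov and Royset [6, Theorem 3.7] weakened the first and third conditions to one-sided asymptotic uniform integrability and semicontinuity, and allowed the integrand to vary. Hess and Seri [8] assume instead that the integrals of Lipschitz regularizations of $f$ behave well in the limit. These hypotheses couple the integrand with the quadrature, so they have to be verified for each pair. Other results use random nodes [1, 10] or change the optimization problem [23].

This paper asks which deterministic quadratures need no such verification. We answer the question for integrands with values in $(-\infty,+\infty]$ that are lower semicontinuous in $x$ and convex in $\xi\in\mathbb R^d$. This class contains the integrands of the three portfolio models in [16]. Suppose that $P$ has a finite mean and gives no mass to the boundary of the convex hull of its support. Our main result, Theorem 13, says that epi-convergence holds for every integrand in the class if and only if $P^\nu$ converges weakly to $P$ and, for some $C$ and all large $\nu$,

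$$E^{P^\nu}g\le C\,E^Pg\qquad\text{for every convex } g\ge0.$$

No lower bound, growth condition or joint semicontinuity is imposed on $f$. Even the integrable minorant assumed for Monte Carlo in [1] is unnecessary. We give geometric tests for the displayed condition, and we show that it can be enforced by deleting nodes. For integrands that are not convex in $\xi$, Theorem 14 gives an extension of [16, Theorem 9] that contains it as a special case. All these results are asymptotic. We prove no convergence rates for $(SP^\nu)$, and the constants in the tests grow quickly with $d$.

Several of the ideas have precedents. The form "consistency plus a uniform bound" is that of Pólya's theorem for continuous integrands [17]. The case $C=1$ includes the classical discretization by conditional means; see Birge and Wets [4]. In one dimension, Miller [11] gave sufficient conditions for quadratures to converge on functions with monotone integrable majorants. Sobol' [20], Owen [13] and Hartinger, Kainhofer and Ziegler [7] studied singular integrands through the distance of the nodes from the corners of the cube, and the hyperbolic regions of Subsection 2.2 come from that work. Our tests are modeled on Carleson embedding theorems. We are not aware of an earlier characterization of the quadratures that work for all integrable convex functions in several variables.

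Section 2 studies domination and constructs dominated quadratures. Section 3 proves the epi-convergence results. Section 4 applies them to portfolio optimization.

## 2 Constructing dominated quadratures

Weak convergence is written $P^\nu\to P$. Convex functions on $\mathbb R^d$ are understood to be Borel measurable with values in $(-\infty,+\infty]$. They have affine minorants, so when $P$ has a finite mean, $E^Pg$ is the ordinary integral. The closed Euclidean unit ball is $\mathbb B$.

For a probability measure $P$ on $\mathbb R^d$, let $\Omega$ be the interior of the convex hull of $\operatorname{supp}P$. We call $P$ *regular* if it has a finite mean and $P(\Omega)=1$. Every distribution with a density and a finite mean is regular, since the boundary of a convex set has Lebesgue measure zero.

**Definition 1** *A probability measure $\mu$ on $\mathbb R^d$ is* $C$-dominated *by $P$ if*

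$$E^\mu g\le C\,E^Pg\qquad\text{for every convex } g\ge0.\tag{1}$$

*A sequence $\{P^\nu\}$ is* dominated *by $P$ if, for some $C<\infty$, all but finitely many of its terms are $C$-dominated by $P$.*

The next lemma says that the nodes of a dominated quadrature are the means of pieces of $P$ with bounded overlap. It is a variant of Strassen's theorem [21], proved by the usual separation argument.

**Lemma 2** *Let $P$ have a finite mean and let $\mu=\sum_{i=1}^np_i\delta_{\xi_i}$ be a quadrature with $p_i>0$. The following are equivalent:*

1. *$\mu$ is $C$-dominated by $P$;*
2. *the inequality in (1) holds whenever $g=\max\{0,\ell_1,\dots,\ell_n\}$ with $\ell_i$ affine;*
3. *there are probability measures $\mu_i$ with means $\xi_i$ such that $\sum_ip_i\mu_i\le CP$.*

*Proof.* Clearly 1 implies 2, and 3 implies 1 by Jensen's inequality. Assume 2, and let

$$Z=\Big\{\Big(\int\phi_i\,dP,\int\xi\,\phi_i\,dP\Big)_{i=1}^n\ \Big|\ \phi_i\in L^\infty(P),\ \phi_i\ge0,\ \sum_i\phi_i\le C\Big\}.$$

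This set is convex, and it is compact by the Banach–Alaoglu theorem. A linear functional on $\mathbb R^{n(1+d)}$ corresponds to a list of affine functions $\ell_1,\dots,\ell_n$. With $g=\max\{0,\ell_1,\dots,\ell_n\}$, its maximum over $Z$ is $CE^Pg$. Its value at $z=(p_i,p_i\xi_i)_{i=1}^n$ is $\sum_ip_i\ell_i(\xi_i)\le E^\mu g$. Thus $z$ cannot be strictly separated from $Z$, so $z\in Z$. Take $\mu_i=\phi_iP/p_i$. □

We use Tukey's half-space depth in the form

$$\operatorname{depth}_\mu(\xi)=\inf_{|a|=1}\mu\{\zeta\mid a\cdot\zeta>a\cdot\xi\}.$$

If $g$ is convex and $t<g(\xi)$, separating $\xi$ from $\{g\le t\}$ shows that $g>t$ on one of these half-spaces. Hence, for $\alpha>0$ and every convex $g\ge0$,

$$\operatorname{depth}_\mu(\xi)\ge\alpha\quad\Longrightarrow\quad g(\xi)\le\alpha^{-1}E^\mu g.\tag{2}$$

**Lemma 3** *If $P^\nu\to P$ and $K\subset\Omega$ is compact, there is an $\alpha\in(0,1]$ such that $\operatorname{depth}_{P^\nu}\ge\alpha$ on $K$ for all large $\nu$. In particular, $\operatorname{depth}_P$ is bounded away from zero on $K$.*

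*Proof.* Otherwise, along a subsequence, there are unit vectors $a^\nu\to a$ and points $\xi^\nu\to\xi\in K$ such that $H^\nu=\{\zeta\mid a^\nu\cdot\zeta>a^\nu\cdot\xi^\nu\}$ satisfies $P^\nu(H^\nu)\to0$. Since $\xi\in\Omega$, some $\zeta\in\operatorname{supp}P$ has $a\cdot\zeta>a\cdot\xi$. A small open ball $O$ around $\zeta$ lies in $H^\nu$ for large $\nu$. This contradicts $\liminf P^\nu(O)\ge P(O)>0$. The last claim is the case $P^\nu=P$. □

To *trim* a quadrature is to delete some nodes and rescale the remaining weights so that they sum to one. If the deleted weight is $w<1$, the measure of any set changes by at most $w$.

**Proposition 4** *Let $P$ be regular and let $P^\nu\to P$ be quadratures. Choose positive $\epsilon_\nu\to0$ such that the Prokhorov distance between $P^\nu$ and $P$ is less than $\epsilon_\nu^2$. Delete the nodes outside*

$$K^\nu=\{\xi\mid \operatorname{depth}_P\ge\epsilon_\nu\text{ on }\xi+2\epsilon_\nu\mathbb B\}.$$

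*Then the deleted weight tends to zero. The trimmed quadratures $\tilde P^\nu$ converge weakly to $P$ and are $2$-dominated by $P$ for large $\nu$.*

*Proof.* By Lemma 3, each compact $K\subset\Omega$ lies in $K^\nu$ for large $\nu$. So $\liminf P^\nu(K^\nu)\ge P(\operatorname{int}K)$, and regularity gives $P^\nu(K^\nu)\to1$. It follows that $\tilde P^\nu\to P$.

Write $\epsilon=\epsilon_\nu$, and let $g\ge0$ be convex with $E^Pg\le1$. If $\xi\in K^\nu$, then $g\le1/\epsilon$ on $\xi+2\epsilon\mathbb B$ by (2). If also $|\zeta-\xi|\le\epsilon^2$, then $\xi$ is a convex combination of $\zeta$ and a point of that ball, the latter with weight at most $\epsilon/2$. Therefore $g(\xi)\le g(\zeta)+\frac12$.

Let $A_t$ be the set of retained nodes at which $g>t$. It is empty for $t\ge1/\epsilon$. By the definition of the Prokhorov distance,

$$P^\nu(A_t)\le P\{g+\tfrac12>t\}+\epsilon^2.$$

Integrating over $0<t<1/\epsilon$ gives $P^\nu(K^\nu)\,E^{\tilde P^\nu}g\le\frac32+\epsilon$. The claim follows by homogeneity in $g$. □

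For the most common distributions, domination can be checked on much smaller families of test objects.

### 2.1 Log-concave distributions: half-spaces and Gaussian quadratures

The proof below uses Macbeath regions. They are a standard tool for convex bodies [5, 3], and Pafis [14] has developed their theory for log-concave measures. The two geometric estimates that we need are of a familiar kind, and we prove them directly.

**Theorem 5** *Let $P$ have a log-concave density on $\mathbb R^d$ and let $\mu$ be a quadrature. If $\mu$ is $C$-dominated by $P$, then*

$$\mu(H)\le\kappa P(H)\qquad\text{for every closed half-space }H,\tag{3}$$

*with $\kappa=4C$. Conversely, (3) implies that $\mu$ is $c_d\kappa$-dominated by $P$, where $c_d$ depends only on $d$.*

*Proof.* Let $\mu$ be $C$-dominated, so that $C\ge1$, and let $H=\{a\cdot\xi\ge t\}$. The function $S(s)=P\{a\cdot\xi\ge s\}$ is continuous, and it is log-concave by Prékopa's theorem. If $S(t)\ge1/e$, then (3) is trivial. If $0<S(t)<1/e$, choose $s<t$ with $S(s)=eS(t)$. Log-concavity gives $S(s+k(t-s))\le e^{-k}S(s)$ for real $k\ge1$. The convex function $g=(a\cdot\xi-s)^+/(t-s)$ is at least $1$ on $H$, and

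$$E^Pg=\int_0^\infty S(s+k(t-s))\,dk\le(1+e^{-1})S(s)\le4S(t).$$

This proves (3) when $S(t)>0$. The case $S(t)=0$ follows by enlarging $H$ to half-spaces of arbitrarily small positive measure.

For the converse, write the density as $e^{-V}$ with $V$ convex and lower semicontinuous. Then $V$ has compact level sets and $\Omega=\operatorname{int}\operatorname{dom}V$. For $\xi\in\Omega$, define the symmetric convex body

$$M_\xi=\{z\mid V(\xi+z)\le V(\xi)+1,\ V(\xi-z)\le V(\xi)+1\}.$$

Let $|M_\xi|$ be its volume and $\|\cdot\|_\xi$ the norm with unit ball $M_\xi$. Convexity along lines through $\xi$ gives

$$V(\xi+z)\ge V(\xi)-\|z\|_\xi\ \text{ for all }z,\qquad V(\xi+z)\le V(\xi)+\|z\|_\xi\ \text{ for }z\in M_\xi.\tag{4}$$

*Step 1: nearby regions are comparable.* Suppose $\|\eta-\xi\|_\xi\le\lambda<\frac12$, so that $\eta\in\Omega$. For $\|z\|_\xi\le1-2\lambda$, (4) gives $V(\eta\pm z)\le V(\xi)+1-\lambda\le V(\eta)+1$. Thus $M_\eta\supset(1-2\lambda)M_\xi$. For $\lambda=\frac16$ this yields $\|\xi-\eta\|_\eta\le\frac14$. Exchanging the roles of $\xi$ and $\eta$ then yields $M_\xi\supset\frac12M_\eta$. Hence

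$$\eta\in\xi+\tfrac16M_\xi\quad\Longrightarrow\quad\xi\in\eta+M_\eta\ \text{ and }\ |M_\xi|\ge2^{-d}|M_\eta|.\tag{5}$$

*Step 2: each region lies in a half-space of comparable measure.* We claim that for each $\eta\in\Omega$ there is a set $H$, either a closed half-space or $\mathbb R^d$, such that

$$\eta+M_\eta\subset H,\qquad P(H)\le b_d\,e^{-V(\eta)}|M_\eta|,\tag{6}$$

where $b_d$ depends only on $d$. The claim is affinely invariant. By John's theorem we may therefore assume that $\eta=0$ and $\mathbb B\subset M_0\subset\sqrt d\,\mathbb B$.

Let $L=\{V\le V(0)+1\}$, so that $M_0=L\cap(-L)$. The gauge $\gamma$ of $L$ is the support function of the polar body $L^\circ\subset\mathbb B$, and $\gamma(z)+\gamma(-z)\ge\|z\|_0\ge|z|/\sqrt d$. Let $c$ be the centroid of $L^\circ$. By Minkowski's theorem, the distance from the centroid of a convex body to a supporting hyperplane is at least $1/(d+1)$ times the corresponding width; see [18]. Therefore

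$$\gamma(z)\ge c\cdot z+r|z|,\qquad r=\frac1{(d+1)\sqrt d}.$$

Put $H=\{z\mid c\cdot z\ge-\sqrt d\}$. It contains $M_0$ because $|c|\le1$, and $\gamma(z)\ge r|z|-\sqrt d$ on $H$.

On $H\cap L$ we have $|z|\le R:=(1+\sqrt d)/r$, so $V(z)\ge V(0)-R$ by (4). If $z\notin L$ and $1\le s<\gamma(z)$, then $V(z)-V(0)\ge s\,(V(z/s)-V(0))>s$. Hence $V(z)\ge V(0)+\gamma(z)$ outside $L$. Consequently

$$P(H)\le e^{-V(0)}\Big(e^R|R\mathbb B|+\int_{\mathbb R^d} e^{\sqrt d-r|z|}\,dz\Big).$$

Since $|M_0|\ge|\mathbb B|$, this proves (6).

*Step 3.* Assume (3), which extends to $H=\mathbb R^d$ by taking limits. Every node $\xi_i$ of $\mu$ lies in $\Omega$, because a point outside $\Omega$ belongs to a closed half-space of $P$-measure zero. Let $\mu_i$ be the uniform distribution on $\xi_i+\frac16M_{\xi_i}$. Its mean is $\xi_i$. The density of $\sum_ip_i\mu_i$ vanishes outside $\Omega$. By (5), (3) and (6), its value at $\eta\in\Omega$ is at most

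$$12^d\,\frac{\mu(\eta+M_\eta)}{|M_\eta|}\le12^db_d\kappa\,e^{-V(\eta)}.$$

Lemma 2 completes the proof. □

**Example 6 (Gauss–Hermite quadrature)** The Gauss–Hermite rules are not dominated by the standard normal distribution $P$.

The nodes of the $\nu$-point rule are the zeros of the Hermite polynomial $y$, which solves $y''-\xi y'+\nu y=0$. Let $s$ be the largest zero. Its Lagrange polynomial is

$$\ell(s+t)=\frac{y(s+t)}{t\,y'(s)}=\prod_{k=1}^{\nu-1}(1+a_kt),\qquad a_k>0.$$

The differential equation gives $\ell(s+t)=1+st/2+(s^2+1-\nu)t^2/6+\cdots$. Hence $\sum a_k=s/2$ and $\sigma:=\sum a_k^2=(4\nu-4-s^2)/12$. Since $\log(1+w)\ge w-w^2/2$ for $w\ge0$, we get $\ell(s+t)^2\ge e^{st-\sigma t^2}$ for $t\ge0$.

Let $\phi$ be the normal density. The rule integrates $\ell^2$ exactly, so

$$P^\nu([s,\infty))=E^P\ell^2\ge\phi(s)\int_0^\infty e^{-(\sigma+1/2)t^2}dt=\frac{\sqrt\pi\,\phi(s)}{2\sqrt{\sigma+1/2}}.$$

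On the other hand, $P([s,\infty))\le\phi(s)/s$. Because $s^2/(4\nu)\to1$ [22, Section 6.32], we have $\sigma+\frac12=o(s^2)$. Thus the best constant in (3) tends to infinity.

### 2.2 Low discrepancy point sets and the method of inversion

Let $Q$ be the uniform distribution on $[0,1]^d$. A *corner box* is a product of intervals of the form $[0,a_j]$ or $[1-a_j,1]$ with $0\le a_j\le1$. Put

$$\rho_j(u)=\min\{u_j,1-u_j\},\qquad\rho(u)=\prod_{j=1}^d\rho_j(u).$$

Then $\rho(u)$ is the least volume of a corner box containing $u$. We consider maps

$$G(u)=b+A\big(G_1(u_1),\dots,G_d(u_d)\big),\tag{7}$$

where $b$ is a vector, $A$ is a matrix and each $G_j:(0,1)\to\mathbb R$ is monotone. The measures $QG^{-1}$ are the laws of affine images of vectors with independent components. They include all multivariate normal distributions. Since $G$ is almost everywhere continuous, $Q^\nu\to Q$ implies $Q^\nu G^{-1}\to QG^{-1}$ for quadratures on the open cube.

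**Theorem 7** *Let $\mu$ be a quadrature on $[0,1]^d$. If $\mu$ is $C$-dominated by $Q$, then*

$$\mu(B)\le\kappa Q(B)\qquad\text{for every corner box }B,\tag{8}$$

*with $\kappa=e^{d+1}C$. Conversely, (8) implies that $\mu G^{-1}$ is $6^d\kappa$-dominated by $QG^{-1}$ for every $G$ of the form (7).*

*Proof.* For the first claim, by symmetry and a limit argument it suffices to treat $B=\prod_j[0,a_j]$ with all $a_j>0$. The convex function $(d+1-\sum_ju_j/a_j)^+$ is at least $1$ on $B$. Its integral over the cube is at most $Q(B)(d+1)^{d+1}/(d+1)!\le e^{d+1}Q(B)$.

Now assume (8). Boxes of volume zero show that all nodes lie in the open cube. Let $g\ge0$ be convex and put $\varphi=g\circ G$. On a segment parallel to a coordinate axis, $\varphi$ is largest at an endpoint. Hence on a closed box it is largest at a vertex.

Let $R(u)$ be the box with center $u$ and side lengths $\rho_j(u)$. For $u+z\in R(u)$,

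$$\varphi(u)\le\sum_{s\in\{-1,1\}^d}\varphi(u_1+s_1z_1,\dots,u_d+s_dz_d).$$

Averaging over $z$ gives $\varphi(u)\le2^d\rho(u)^{-1}\int_{R(u)}\varphi\,dQ$.

If $v\in R(u)$, then $\frac12\rho_j(u)\le\rho_j(v)\le\frac32\rho_j(u)$, and so $|u_j-v_j|\le\rho_j(v)$. Thus $u$ lies in the corner box $B(v)$ that has side lengths $2\rho_j(v)$ and is placed at a corner nearest to $v$. Integrating with respect to $\mu$, we obtain

$$E^\mu\varphi\le3^d\int\varphi(v)\,\frac{\mu(B(v))}{\rho(v)}\,Q(dv)\le6^d\kappa\,E^Q\varphi.\qquad□$$

On the cube, trimming takes an explicit form that does not depend on $G$.

**Proposition 8** *Let $Q^\nu\to Q$ be quadratures on $[0,1]^d$ such that*

$$Q^\nu(B)\le c\,(Q(B)+\tau_\nu)\qquad\text{for every corner box }B,\tag{9}$$

*where $c$ is a constant and $0<\tau_\nu\to0$. Delete the nodes with $\rho(u)<\tau_\nu$. The deleted weight is $O(\tau_\nu(\log1/\tau_\nu)^{d-1})$. The trimmed quadratures converge weakly to $Q$ and satisfy (8) with $\kappa=4c$ for large $\nu$.*

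*Proof.* Let $k=\lfloor\log_2(1/\tau_\nu)\rfloor-d$, which is nonnegative for large $\nu$. If $\rho(u)<\tau_\nu$, then $\sum_j\lfloor\log_2(1/\rho_j(u))\rfloor\ge k$, with infinite terms allowed. So $u$ lies in a corner box with side lengths $2^{-k_j}$, where the $k_j$ are nonnegative integers with sum $k$. There are at most $2^d(k+1)^{d-1}$ such boxes, and each has volume at most $2^{d+1}\tau_\nu$. Now (9) gives the bound on the deleted weight, and weak convergence follows.

A corner box that contains a retained node has $Q(B)\ge\tau_\nu$, and hence $Q^\nu(B)\le2cQ(B)$. For large $\nu$, rescaling multiplies the weights by at most $2$. □

Every sequence of quadratures $Q^\nu\to Q$ on the cube satisfies (9) with $c=1$ and $\tau_\nu=\sup_B|Q^\nu(B)-Q(B)|$. The standard low discrepancy constructions allow a smaller threshold.

**Example 9 (trimmed nets and sequences)** We use the terminology of [12]. A $(t,m,d)$-net in base $b$ with $\nu=b^m$ points has at most $\nu Q(E)+b^t$ points in any elementary interval $E$. Within $[0,1)^d$, a corner box $B$ of positive volume is covered by $2^d$ elementary intervals of volume at most $b^dQ(B)$. So (9) holds with $\tau_\nu=1/\nu$ and a constant depending only on $b$, $t$ and $d$.

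The same is true of the first $\nu$ points of a $(t,d)$-sequence, since for large $\nu$ they lie in a net with at most $b\nu$ points. This covers the Sobol, Faure and Niederreiter sequences. For the Halton sequence, use boxes $E$ whose $j$th side is a $b_j$-adic interval. The indices of the points in $E$ form one residue class modulo $1/Q(E)$, so the same covering argument applies.

In all these cases, deleting the $O((\log\nu)^{d-1})$ nodes with $\rho(u)<1/\nu$ gives a dominated sequence. The star-discrepancy changes by $O((\log\nu)^{d-1}/\nu)$, so the usual low discrepancy bounds are preserved.

**Example 10 (untrimmed rules)** With equal weights, (8) requires $\nu\rho(u)\ge1/\kappa$ at every node. For $d\ge2$, the Sobol and Halton sequences violate this even when the origin is omitted. Close approaches to corners of the following kind are known; see [7, 13]. We use the points with indices $1,\dots,\nu$.

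For $n=\sum_jn_j2^j$, the first two coordinates of the $n$th Sobol point have binary digits $n_i$ and $\sum_j\binom ji n_j \bmod 2$, for $i=0,1,\dots$. Take $m=2^k-1$ and $n=\nu=2^m-1$. The numbers $\sum_{j<m}\binom ji=\binom m{i+1}$ are odd for $i<m$, so

$$u_1=u_2=1-2^{-m}.\tag{10}$$

Hence $\nu\rho(u)\le2^{-m}$.

For the Halton sequence with first bases $2$ and $3$, take $n=\nu=3^{2^k}-1$ with $k\ge1$. This number is divisible by $2^{k+2}$. So $u_1<2^{-k-2}$ and $u_2=1-1/(\nu+1)$, which gives $\nu\rho(u)\le2^{-k-2}$.

Gauss–Legendre rules on $(0,1)$, in contrast, need no trimming. Write their nodes in increasing order as $t_k=\sin^2(\theta_k/2)$. Bruns' inequalities state that $(2k-1)\pi<(2\nu+1)\theta_k<2k\pi$ [22, Theorem 6.21.2]. They give $\theta_{k+1}\le4\theta_k$, and so $t_{k+1}\le16t_k$. The Markov–Stieltjes inequalities give $Q^\nu([0,t_k])\le t_{k+1}$ for $k<\nu$ [22, Theorem 3.41.1]. Since $t_\nu\ge\frac12$ and the rule is symmetric, (8) holds with $\kappa=16$. Products of these rules satisfy (8) with $\kappa=16^d$.

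## 3 Epi-convergence of the objectives

Functions $F^\nu$ on $X$ *epi-converge* to $F$ if the following hold at each $x\in X$:

- $\liminf F^\nu(x^\nu)\ge F(x)$ for every sequence $x^\nu\to x$;
- $\limsup F^\nu(x^\nu)\le F(x)$ for some sequence $x^\nu\to x$.

These properties are written $\text{e-lim inf}\,F^\nu\ge F$ and $\text{e-lim sup}\,F^\nu\le F$. If $X$ is compact, epi-convergence implies that $\inf F^\nu\to\inf F$ and that cluster points of minimizers of $F^\nu$ minimize $F$; see [2] or [16, Theorem 7]. We abbreviate lower semicontinuous as lsc, and $\operatorname{cl}f$ is the largest lsc minorant of $f$ on $X\times\Xi$.

We need Fatou's lemma for varying measures; see Serfozo [19] and [6, Theorem 3.4].

**Theorem 11 (Fatou's lemma)** *If $P^\nu\to P$ on a metric space and $\varphi^\nu$ are measurable functions with values in $[0,+\infty]$, then*

$$\liminf_{\nu\to\infty}E^{P^\nu}\varphi^\nu\ge\int\liminf_{\nu\to\infty,\ \zeta\to\xi}\varphi^\nu(\zeta)\,P(d\xi).$$

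For convex functions, the lower bound can be omitted and the joint lower limit can be replaced by a pointwise one. The reason is that an upper bound on the integrals forces a common minorant.

**Lemma 12** *Let $P$ be regular, and let $P^\nu\to P$ be quadratures with $E^{P^\nu}|\xi|\to E^P|\xi|$. If $g^\nu$ and $g$ are convex and $\liminf g^\nu(\xi)\ge g(\xi)$ for every $\xi\in\Omega$, then*

$$\liminf_{\nu\to\infty}E^{P^\nu}g^\nu\ge E^Pg.$$

*Proof.* We may assume that the left side is less than $+\infty$. Pass to a subsequence along which it is a limit and $E^{P^\nu}g^\nu\le\beta$ for some $\beta\in\mathbb R$. All statements below concern large $\nu$ in this subsequence.

The assumption on first moments implies that the means $m^\nu$ of $P^\nu$ converge to the mean $m$ of $P$. Since $\Omega$ is convex and has full measure, $m\in\Omega$. Choose $r>0$ with $K=m+2r\mathbb B\subset\Omega$, and let $\alpha$ be given by Lemma 3. The function $g^\nu$ is finite at the nodes of $P^\nu$. By (2), applied to $(g^\nu)^+$, it is finite on $K$. So it has a subgradient $v^\nu$ at $m^\nu$. Put

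$$h^\nu(\xi)=g^\nu(\xi)-g^\nu(m^\nu)-v^\nu\cdot(\xi-m^\nu),\qquad L^\nu=\beta-g^\nu(m^\nu).$$

Then $h^\nu$ is convex and nonnegative, $h^\nu(m^\nu)=0$, and $0\le E^{P^\nu}h^\nu\le L^\nu$. By (2), $h^\nu\le L^\nu/\alpha$ on $m^\nu+r\mathbb B$. By convexity, $h^\nu\le L^\nu/2$ on $m^\nu+2s\mathbb B$, where $s=\alpha r/4$. On this smaller ball,

$$g^\nu(\zeta)\le\beta-\tfrac12L^\nu+v^\nu\cdot(\zeta-m^\nu).\tag{11}$$

Consider the $2d$ fixed points $m\pm se_j$, where $e_j$ are the coordinate vectors. They lie in $\Omega$ and $g>-\infty$, so $g^\nu\ge-c$ at all of them for some constant $c$. We may assume $|m^\nu-m|\le s/(2\sqrt d)$, and then (11) applies to them. One of these points $\zeta$ satisfies $v^\nu\cdot(\zeta-m)\le-s|v^\nu|/\sqrt d$. Hence

$$\tfrac12L^\nu+\frac{s}{2\sqrt d}\,|v^\nu|\le\beta+c.$$

Thus $g^\nu(m^\nu)$ and $v^\nu$ are bounded. By the subgradient inequality, there is a $c'\ge0$ such that

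$$\varphi^\nu:=g^\nu+c'(1+|\cdot|)\ge0.$$

The functions $\varphi^\nu$ are convex and the integrals $E^{P^\nu}\varphi^\nu$ are bounded. By (2) and Lemma 3, the $\varphi^\nu$ are eventually uniformly bounded near each $\xi\in\Omega$. They are therefore eventually Lipschitz near $\xi$ with a common constant. It follows that

$$\liminf_{\nu\to\infty,\ \zeta\to\xi}\varphi^\nu(\zeta)=\liminf_{\nu\to\infty}\varphi^\nu(\xi)\ge g(\xi)+c'(1+|\xi|)\qquad\forall\xi\in\Omega.$$

Apply Theorem 11 and subtract the convergent terms $c'E^{P^\nu}(1+|\xi|)$. □

This brings us to the main result.

**Theorem 13** *Let $P$ be a regular probability measure on $\mathbb R^d$ and let $P^\nu$ be quadratures. The following are equivalent.*

*(a) For every metric space $X$ and every $f:X\times\mathbb R^d\to(-\infty,+\infty]$ that is lsc in $x$ for each $\xi$ and convex in $\xi$ for each $x$, the functions $E^{P^\nu}f$ epi-converge to $E^Pf$.*

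*(b) $E^{P^\nu}g\to E^Pg$ for every lsc convex $g\ge0$ with $E^Pg<\infty$.*

*(c) $P^\nu\to P$, and $\{P^\nu\}$ is dominated by $P$.*

*When these hold, the convergence in (a) is also pointwise. If $P$ has a log-concave density, domination is equivalent to (3) holding with one $\kappa$ for all large $\nu$. If $P=Q$ and the nodes lie in the cube, the same is true of (8).*

*Proof.* Taking $X$ to be a single point shows that (a) implies (b).

Assume (b). Let $h(\xi)=\sqrt{1+|\xi|^2}$, and let $\psi$ be smooth with compact support. The Hessian of $h$ is positive definite, so $\lambda h+\psi$ is convex and nonnegative for large $\lambda$. Applying (b) to $\lambda h$ and to $\lambda h+\psi$ gives $E^{P^\nu}\psi\to E^P\psi$. Hence $P^\nu\to P$.

Suppose that the sequence is not dominated. By Lemma 2, there are indices $\nu_k\to\infty$ and finite convex functions $g_k\ge0$ which, after scaling, satisfy

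$$E^{P^{\nu_k}}g_k=k,\qquad E^Pg_k\le2^{-k}.$$

The function $g=\sum_kg_k$ is lsc and convex, with $E^Pg\le1$ and $E^{P^{\nu_k}}g\ge k$. This contradicts (b), so (c) holds.

Assume (c), with constant $C$. Let $g$ be convex with $E^Pg<\infty$. By (2) and Lemma 3, $g$ is finite on $\Omega$, and hence continuous there. Write $g=\min\{g,t\}+(g-t)^+$. Apply Theorem 11 to $t-\min\{g,t\}$, and apply domination to the convex function $(g-t)^+$. This gives

$$\limsup_{\nu\to\infty}E^{P^\nu}g\le E^Pg+C\,E^P(g-t)^+.$$

Letting $t\to\infty$, we get

$$\limsup_{\nu\to\infty}E^{P^\nu}g\le E^Pg.\tag{12}$$

This holds trivially when $E^Pg=+\infty$.

For $g=|\cdot|$, (12) and Theorem 11 show that $E^{P^\nu}|\xi|\to E^P|\xi|$. Now let $f$ be as in (a) and let $x^\nu\to x$. Lemma 12 applies to $g^\nu=f(x^\nu,\cdot)$ and $g=f(x,\cdot)$, so $\liminf E^{P^\nu}f(x^\nu)\ge E^Pf(x)$. By (12), $\limsup E^{P^\nu}f(x)\le E^Pf(x)$. This proves (a) and pointwise convergence. The last two assertions follow from Theorems 5 and 7. □

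A lack of domination also affects solutions. Take the function $g=\sum_kg_k$ from the proof, and let $f(x,\xi)=x(g(\xi)-2)$ on $X=[0,1]$, with $0\cdot\infty=0$. The only solution of $(SP)$ is $x=1$, while the only solution of $(SP^{\nu_k})$ is $x=0$ for $k>2$.

The class in (a) contains integrands that the earlier results do not cover. Let $P$ be uniform on $(0,1)$, let $X=[0,1]$, and put

$$f(0,\xi)=0,\qquad f(x,\xi)=x^{-3}\big(|\xi-\sqrt x|-x\big)\quad\text{for }x>0.$$

This function is lsc in $x$ and convex in $\xi$. Since $f(\xi^2,\xi)=-\xi^{-4}$, it has no integrable minorant near $x=0$. The lower bounds assumed in [1, 8, 16] therefore fail. For the midpoint rule, the choice $x^\nu=(2\nu)^{-2}$ shows that the uniform integrability condition in [6, Theorem 3.3] fails too. The midpoint rule satisfies (8) with $\kappa=2$, so Theorem 13 applies.

The assumption $P(\Omega)=1$ cannot simply be omitted. Let $P$ be the average of $\delta_0$ and the uniform distribution on $(0,1)$. Partition $[0,1]$ into $\nu$ equal intervals and move the mass of each to its conditional mean. These quadratures satisfy (c) with $C=1$. Let $f(x,\xi)=(1-\xi/x)^+$ for $0<x\le1$, and let $f(0,\cdot)$ be the pointwise limit as $x\searrow0$. If $x^\nu$ is the smallest node, then $x^\nu\to0$ and $E^{P^\nu}f(x^\nu)=0$, whereas $E^Pf(0)=\frac12$.

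Domination is also useful when $f$ is not convex in $\xi$, because it controls the tails of every function with an integrable convex majorant. Given that control, the proof of the next result is the truncation argument that underlies [6, Theorem 3.7].

**Theorem 14** *Let $P^\nu\to P$ be probability measures on a metric space $\Xi$. Let $T:\Xi\to\mathbb R^d$ be measurable, and suppose that $\{P^\nu T^{-1}\}$ is dominated by $PT^{-1}$. Call $h$ an* envelope *if $h=g\circ T$ for a convex $g\ge0$ and $E^Ph<\infty$. Suppose that for each $x\in X$,*

1. *there are a neighborhood $N$ of $x$ and an envelope $h$ such that $f(y,\cdot)\ge-h$ for all $y\in N$,*
2. *$(\operatorname{cl}f)(x,\cdot)=f(x,\cdot)$ almost surely.*

*Then $\text{e-lim inf}\,E^{P^\nu}f\ge E^Pf$. Suppose that for each $x$ with $E^Pf(x)<\infty$,*

3. *there are points $x^\nu\to x$ and an envelope $h$ such that $\limsup_{\nu\to\infty,\,\zeta\to\xi}f(x^\nu,\zeta)\le f(x,\xi)$ for $P$-almost every $\xi$, and*
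$$\lim_{t\to\infty}\limsup_{\nu\to\infty}E^{P^\nu}\big(|f(x^\nu,\cdot)|-h-t\big)^+=0.\tag{13}$$

*Then $\text{e-lim sup}\,E^{P^\nu}f\le E^Pf$.*

*Proof.* By domination, an envelope $h$ is $P^\nu$-integrable for large $\nu$, and

$$\limsup_{\nu\to\infty}E^{P^\nu}(h-t)^+\le C\,E^P(h-t)^+\to0\qquad\text{as }t\to\infty.\tag{14}$$

For the first claim, let $x^\nu\to x$ and $\varphi^\nu=f(x^\nu,\cdot)$. For large $\nu$, condition 1 gives $\varphi^\nu\ge\max\{\varphi^\nu,-t\}-(h-t)^+$ wherever $h$ is finite. Theorem 11 and condition 2 give

$$\liminf_{\nu\to\infty}E^{P^\nu}\max\{\varphi^\nu,-t\}\ge E^Pf(x).$$

Let $t\to\infty$ and use (14).

For the second claim, take $x^\nu$ and $h$ from condition 3. Then $\varphi^\nu=f(x^\nu,\cdot)$ is $P^\nu$-integrable for large $\nu$, and $P^\nu$-almost everywhere

$$\varphi^\nu\le\min\{\varphi^\nu,2t\}+(h-t)^++(|\varphi^\nu|-h-t)^+.$$

Theorem 11, applied to $2t-\min\{\varphi^\nu,2t\}$, gives $\limsup E^{P^\nu}\min\{\varphi^\nu,2t\}\le E^Pf(x)$. Let $t\to\infty$ and use (13) and (14). □

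When $T$ is constant, domination is automatic and the envelopes are the nonnegative constants. The uniform integrability assumed in [16] implies (13) with $h=0$, so we recover [16, Theorem 9]. In general, (13) holds as soon as $|f(x^\nu,\cdot)|\le h$, and this bound makes no reference to the quadrature.

Trimming thus enlarges the class of integrands for which convergence is guaranteed, and it loses none of those covered before.

**Corollary 15** *Let $P$ be regular, let $P^\nu\to P$ be arbitrary quadratures, and let $\tilde P^\nu$ be obtained by Proposition 4. Then $E^{\tilde P^\nu}f$ epi-converges to $E^Pf$*

1. *for every $f$ as in Theorem 13(a), and*
2. *for every $f$ that satisfies the three conditions of [16, Theorem 9] with the original $P^\nu$.*

*Proof.* The first claim follows from Proposition 4 and Theorem 13. For the second, note that $\tilde P^\nu\le2P^\nu$ for large $\nu$. So (13) with $h=0$ passes from $P^\nu$ to $\tilde P^\nu$, and Theorem 14 applies. □

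## 4 Applications

### 4.1 Markowitz model and convex recourse

Consider the problem

$$(CP)\qquad\underset{x\in X}{\text{minimize}}\quad c(x)+E^P\Phi(W(x,\xi)).$$

Here $X\subset\mathbb R^n$ is nonempty and compact, $c:X\to\mathbb R$ is lsc, and $\Phi:\mathbb R^k\to(-\infty,+\infty]$ is lsc and convex. The map $W$ is continuous in $x$ and affine in $\xi$. Let $(CP^\nu)$ be the same problem with $P^\nu$ in place of $P$.

**Proposition 16** *Let $P$ be regular, and let $P^\nu\to P$ be a dominated sequence of quadratures. Then the optimal values of $(CP^\nu)$ converge to that of $(CP)$. If that value is finite, every cluster point of solutions of $(CP^\nu)$ solves $(CP)$.*

*Proof.* The integrand $c(x)+\Phi(W(x,\xi))$ is lsc in $x$ and convex in $\xi$. Apply Theorem 13 and the compactness of $X$. □

The function $\Phi$ may be the value function of a convex second-stage problem, provided that it is lsc and never $-\infty$; see [9] for the linear case. Neither relatively complete recourse nor a growth bound on $\Phi$ is required.

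The Markowitz model is the case where $\xi=r$ is the return vector, $c=0$, $W(x,r)=(r-E^Pr)\cdot x$ and $\Phi(w)=w^2$. For regular $P$ and dominated quadratures, the bounded support assumed in [16, Proposition 11] is thus unnecessary.

### 4.2 Utility maximization

Take $c=0$, $W(x,r)=r\cdot x$ and $\Phi=-U$. For regular $P$ and dominated quadratures, Proposition 16 covers every upper semicontinuous concave utility function $U:\mathbb R\to[-\infty,+\infty)$, including logarithmic and power utilities. It also allows bounded short positions. In [16, Proposition 12], the utility is bounded and continuous on $\mathbb R_+$, and short positions are excluded. For multistage models, which we do not treat, see [15].

Domination matters even for a standard utility function.

**Example 17 (power utility)** Let there be two assets with returns $r_j=3(1-u_j)$, where $u$ is uniform on the unit square. Let

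$$X=\{x\ge0\mid x_1+x_2=1\},$$

and let $U(w)=-w^{-3/2}$ for $w>0$ and $U(w)=-\infty$ otherwise. The optimal expected utility is finite, because $(r_1+r_2)^{-3/2}$ is integrable.

Discretize with the Sobol points of indices $1,\dots,\nu$, where $\nu=2^m-1$ and $m=2^k-1$. At the node (10), every feasible portfolio has terminal wealth $3\cdot2^{-m}$. The optimal expected utility of the discretized problem is therefore at most $-3^{-3/2}2^{m/2}$, which tends to $-\infty$ with $k$.

Now delete, for each $\nu$, the $O(\log\nu)$ nodes with $\rho(u)<1/\nu$. By Example 9, Theorem 7 and Proposition 16, the optimal values then converge to the true one along the full sequence, and all cluster points of optimal portfolios are optimal.

## References

1. Artstein, Z., Wets, R.J.-B.: Consistency of minimizers and the SLLN for stochastic programs. J. Convex Anal. **2**, 1–17 (1995)
2. Attouch, H.: Variational convergence for functions and operators. Pitman, Boston, 1984
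3. Bárány, I., Larman, D.G.: Convex bodies, economic cap coverings, random polytopes. Mathematika **35**, 274–291 (1988)
4. Birge, J.R., Wets, R.J.-B.: Designing approximation schemes for stochastic optimization problems, in particular for stochastic programs with recourse. Math. Programming Stud. **27**, 54–102 (1986)
5. Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika **17**, 1–20 (1970)
6. Feinberg, E.A., Kasyanov, P.O., Royset, J.O.: Epi-convergence of expectation functions under varying measures and integrands. arXiv:2208.03805 (2022)
7. Hartinger, J., Kainhofer, R., Ziegler, V.: On the corner avoidance properties of various low-discrepancy sequences. Integers **5**(3), A10 (2005)
8. Hess, C., Seri, R.: Generic consistency for approximate stochastic programming and statistical problems. SIAM J. Optim. **29**, 290–317 (2019)
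9. Kall, P., Ruszczyński, A., Frauendorfer, K.: Approximation techniques in stochastic programming. In: Numerical techniques for stochastic optimization. Springer, Berlin, 1988, pp. 33–64
10. Melnikov, O., Milz, J.: Randomized quasi-Monte Carlo methods for risk-averse stochastic optimization. arXiv:2408.02842 (2024)
11. Miller, R.K.: On ignoring the singularity in numerical quadrature. Math. Comp. **25**, 521–532 (1971)
12. Niederreiter, H.: Random number generation and quasi-Monte Carlo methods. SIAM, Philadelphia, 1992
13. Owen, A.B.: Halton sequences avoid the origin. SIAM Rev. **48**, 487–503 (2006)
14. Pafis, M.: Economic cap coverings for log-concave measures. arXiv:2611.29013 (2026)
15. Pennanen, T.: Epi-convergent discretizations of multistage stochastic programs. Math. Oper. Res. **30**, 245–256 (2005)
16. Pennanen, T., Koivu, M.: Epi-convergent discretizations of stochastic programs via integration quadratures. Numer. Math. **100**, 141–163 (2005)
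17. Pólya, G.: Über die Konvergenz von Quadraturverfahren. Math. Z. **37**, 264–286 (1933)
18. Schneider, R.: Convex bodies: the Brunn–Minkowski theory, second edition. Cambridge University Press, Cambridge, 2014
19. Serfozo, R.: Convergence of Lebesgue integrals with varying measures. Sankhyā Ser. A **44**, 380–402 (1982)
20. Sobol', I.M.: Calculation of improper integrals using uniformly distributed sequences. Soviet Math. Dokl. **14**, 734–738 (1973)
21. Strassen, V.: The existence of probability measures with given marginals. Ann. Math. Statist. **36**, 423–439 (1965)
22. Szegő, G.: Orthogonal polynomials, fourth edition. American Mathematical Society, Providence, 1975
23. Tian, L., Royset, J.O.: Approximating Rockafellians mitigate distributional perturbations: discontinuous integrands and chance-constrained applications. arXiv:2507.15801 (2025)
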